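\documentclass[11pt,reqno]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cM{\mathcal{M}}
\newcommand\cV{\mathcal{V}}
\newcommand\ep{\varepsilon}

\begin{document}

\title[Multiplicative networks beyond the regularity of the activation]
{Multiplicative Neural Networks Beyond the Regularity of the Activation:\\
Sharp Thresholds and Rates of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Han showed that sums of products of $m$ neurons are dense in the Bessel potential space $H_p^\gamma(\bR^m)$ when the activation is a nonzero element of $H_p^\gamma(\bR)$. We give a necessary and sufficient condition for density within a larger class of activations, which allows polynomial growth and finitely many jumps and kinks. An activation in this class that is not piecewise polynomial always gives density. A nonpolynomial, piecewise polynomial activation of jump degree $k$ gives density exactly when $\gamma<mk+1/p$. In particular, products of ReLU neurons are universal up to the order $m+1/p$, although ReLU itself has regularity only below $1+1/p$.

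We also prove rates of approximation for piecewise smooth activations. In the piecewise polynomial case the exponent is optimal, and the best error with $n$ blocks has exact order $n^{-(mk+1-\gamma)}$ for every nonzero Schwartz function. The main step is a partial fraction identity that writes compactly supported splines of maximal smoothness as finite multiplicative networks.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The classical universal approximation theorems concern the multilayer perceptron (MLP) with one hidden layer,
\begin{equation}
\label{eq:mlp}
G(x)=\sum_{j=1}^n\alpha_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\bR^m .
\end{equation}
Cybenko \cite{Cy} proved that these functions are dense in $C([0,1]^m)$ when $\sigma$ is a continuous sigmoid. Leshno, Lin, Pinkus and Schocken \cite{LLPS} then found the exact condition: a continuous $\sigma$ gives density if and only if it is not a polynomial. On the whole space the additive form fails. For $m\ge2$, no nonzero function of the form \eqref{eq:mlp} belongs to $L_p(\bR^m)$ with $p<\infty$; see \cite{WQ,vN}.

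Products of neurons do not have this defect. The \emph{multiplicative MLP} of Choi and Han \cite{CH} is
\begin{equation}
\label{eq:mmlp}
F(x)=\sum_{j=1}^n\alpha_j\prod_{i=1}^m\sigma(w_{ij}\cdot x+b_{ij}),
\qquad \det[w_{1j}\ \cdots\ w_{mj}]\ne0,
\end{equation}
where $\alpha_j,b_{ij}\in\bR$ and $w_{ij}\in\bR^m$. We call each product a \emph{block}. Let $S_n$ be the set of functions \eqref{eq:mmlp}, with $S_0=\{0\}$, and let $S=\bigcup_nS_n$.

\begin{theorem}[Choi--Han {\cite[Theorem 1.8]{CH}}]
\label{thm:CH}
Let $\gamma\ge0$ and $1<p<\infty$. If $0\ne\sigma\in H_p^\gamma(\bR)$, then $S$ is a dense subspace of the Bessel potential space $H_p^\gamma(\bR^m)$.
\end{theorem}

Theorem \ref{thm:CH} asks the activation to decay and to be as smooth as the norm in which the error is measured. It gives no rate. On bounded domains, the decay requirement is removed in \cite{CH} by a cutoff. The smoothness requirement remains, and it excludes ReLU from the space $H_2^2$ used in the experiments of that paper.

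These hypotheses make every block belong to $H_p^\gamma(\bR^m)$. For approximation, however, only the sum has to belong to this space. Following the convention of \cite{WQ}, we therefore ask when $S\cap H_p^\gamma(\bR^m)$ is dense. We show that the singularities of different blocks can cancel exactly, and we determine how much regularity can be gained in this way.

Several earlier results are related to this question. On compact sets, sum-of-product networks are dense in $L_p$ for nonpolynomial activations \cite{LWN}. On the whole space, additive networks are universal in weighted Sobolev spaces when the activation is smooth enough \cite{NS}. ReLU networks with two hidden layers are dense in $L_p(\bR^m)$ \cite{WQ}, with rates for targets of smoothness at most one \cite{NWNG}. Translates and dilates of a single generator have been studied both for density in Sobolev spaces \cite{BL} and for $n$-term approximation \cite{KP,DR,HR}; there the generator is at least as smooth as the error norm. Rates for deep networks with multiplication gates are given in \cite{BGD}. Closest in spirit is the observation of Queiruga \cite{Qu} that gated ReLU units are piecewise quadratic, and so can have a higher order of approximation than additive ones. We know of no earlier result that identifies the regularity threshold or the saturation order of \eqref{eq:mmlp}.

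We now fix the function spaces and the classes of activations. Functions on $\bR^m$ are real valued, $p'=p/(p-1)$, and $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. We write $D$ for the distributional derivative on $\bR$.

\begin{definition}[Function spaces]
For $1<p<\infty$ and $t\in\bR$, the space $H_p^t(\bR^m)$ consists of the tempered distributions with $\|u\|_{H_p^t}=\|(1-\Delta)^{t/2}u\|_{L_p}<\infty$. We write $B^s_{\tau,q}(\bR^m)$ for the Besov spaces and $\cC^t=B^t_{\infty,\infty}$ for the Zygmund spaces; see \cite{Tr}.
\end{definition}

\begin{lemma}[Sobolev embeddings {\cite[Section 2.7.1]{Tr}}]
\label{lem:embedding}
Let $1<p<\infty$. If $\gamma>m/p$, then $H_p^\gamma(\bR^m)\hookrightarrow\cC^{\gamma-m/p}(\bR^m)$. If $s>\gamma$ and $1/\tau=(s-\gamma)/m+1/p$, then $B^s_{\tau,\tau}(\bR^m)\hookrightarrow H_p^\gamma(\bR^m)$.
\end{lemma}

\begin{definition}[Activations]
\label{def:activations}
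Let $\sigma\in L_{1,\mathrm{loc}}(\bR)$.
\begin{enumerate}[(i)]
\item $\sigma$ is \emph{$(\gamma,p)$-admissible} if, for some integer $r\ge0$, the distribution $D^r\sigma$ is the sum of an element of $H_p^{\gamma-r}(\bR)$ and a distribution with finite support.
\item $\sigma$ is \emph{piecewise smooth} if it is $C^\infty$ outside a finite set, and there is $r_0\ge0$ such that outside this set
\[
|\sigma^{(j)}(t)|\le C_j(1+|t|)^{r_0-j},\qquad j=0,1,2,\dots.
\]
\item $\sigma$ is a \emph{spline} if it is piecewise polynomial with finitely many pieces. Continuity is not required. The \emph{jump degree} of a nonpolynomial spline is the largest degree of a difference of two adjacent pieces.
\end{enumerate}
\end{definition}

Every $\sigma\in H_p^\gamma(\bR)$ is admissible, with $r=0$. Every piecewise smooth $\sigma$ is admissible for all $\gamma$ and $p$. Indeed, for $r\ge\max\{\gamma,r_0+1\}$, its pointwise $r$-th derivative lies in $L_p\subset H_p^{\gamma-r}$ and agrees with $D^r\sigma$ outside a finite set. The function $t_+^k$ has jump degree $k$, and ReLU is the case $k=1$.

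Our first result characterizes universality.

\begin{theorem}
\label{thm:main}
Let $m\ge1$, $\gamma\ge0$ and $1<p<\infty$, and let $\sigma$ be $(\gamma,p)$-admissible. Then $S\cap H_p^\gamma(\bR^m)$ is dense in $H_p^\gamma(\bR^m)$ if and only if one of the following holds:
\begin{enumerate}[\upshape(a)]
\item $\sigma$ is not a spline;
\item $\sigma$ is a nonpolynomial spline of jump degree $k$, and $\gamma<mk+1/p$.
\end{enumerate}
In all other cases $S\cap H_p^\gamma(\bR^m)=\{0\}$.
\end{theorem}

The second result concerns the best error with $n$ blocks,
\[
E_n(f)=\inf\bigl\{\|f-F\|_{H_p^\gamma(\bR^m)}:F\in S_n\cap H_p^\gamma(\bR^m)\bigr\}.
\]
No bound is imposed on the parameters of $F$.

\begin{theorem}
\label{thm:rates}
Let $m\ge1$, $\gamma\ge0$ and $1<p<\infty$. Let $\sigma$ be piecewise smooth and satisfy \textup{(a)} or \textup{(b)}. For $s>\gamma$ put
\[
\kappa=\frac{s-\gamma}m,\qquad \frac1\tau=\kappa+\frac1p,\qquad
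\rho=\begin{cases}\infty&\text{in case \textup{(a)}},\\ mk+1-\gamma&\text{in case \textup{(b)}}.\end{cases}
\]
The following hold for all $n\ge2$.
\begin{enumerate}[\upshape(i)]
\item If $\kappa\ne\rho$, then every $f\in B^s_{\tau,\tau}(\bR^m)$ satisfies
\[
E_n(f)\le Cn^{-\min\{\kappa,\rho\}}\|f\|_{B^s_{\tau,\tau}} .
\]
If $\kappa=\rho$, the same bound holds with an additional factor $(\log n)^{\rho+1}$.
\item In case \textup{(b)}, every nonzero $f\in H_p^\gamma(\bR^m)$ with continuous derivatives up to order $mk+1$ satisfies $E_n(f)\ge c_fn^{-\rho}$ for some $c_f>0$. Hence, for every nonzero Schwartz function $f$,
\[
E_n(f)\asymp n^{-(mk+1-\gamma)}.
\]
\item In case \textup{(b)}, the supremum of $E_n(f)$ over the unit ball of $B^s_{\tau,\tau}(\bR^m)$ is at least $c(n\log n)^{-\kappa}$.
\end{enumerate}
The constants $C,c>0$ depend only on $\sigma,m,\gamma,p,s$.
\end{theorem}

\begin{remark}[Relation to Theorem \ref{thm:CH}]
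A nonzero spline in $H_p^\gamma(\bR)$ is nonpolynomial and satisfies $\gamma<k+1/p$. Thus Theorem \ref{thm:main} contains Theorem \ref{thm:CH}. Table \ref{tab:activations} compares the two for common activations. The range of $\gamma$ grows even for activations that decay.
\end{remark}

\begin{table}[ht]
\centering
\caption{Orders $\gamma\ge0$ for which density in $H_p^\gamma(\bR^m)$ is obtained. The last column is exact.}
\label{tab:activations}
\begin{tabular}{lll}
\hline
Activation & Theorem \ref{thm:CH} & Theorem \ref{thm:main}\\
\hline
Gaussian & all $\gamma$ & all $\gamma$\\
$e^{-|t|}$ & $\gamma<1+1/p$ & all $\gamma$\\
Sigmoid, $\tanh$, softplus, GELU & not applicable & all $\gamma$\\
ELU, softsign & not applicable & all $\gamma$\\
Hat function & $\gamma<1+1/p$ & $\gamma<m+1/p$\\
ReLU, leaky ReLU, hard $\tanh$ & not applicable & $\gamma<m+1/p$\\
$t_+^k$, $k=0,1,2,\dots$ & not applicable & $\gamma<mk+1/p$\\
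\hline
\end{tabular}
\end{table}

\begin{remark}[Zygmund norms]
If $\gamma>m/p$, Lemma \ref{lem:embedding} carries the approximation in Theorem \ref{thm:main} and the bounds in Theorem \ref{thm:rates}(i) over to the norm of $\cC^{\gamma-m/p}$. For ReLU, take $\gamma=m$ and $p$ large. Then every Schwartz function is a limit of networks \eqref{eq:mmlp} in $\cC^t(\bR^m)$, for each $0<t<m$.
\end{remark}

\begin{remark}[Scope]
In case (b), parts (ii) and (iii) show that the exponent $\min\{\kappa,\rho\}$ is optimal. For $\kappa>\rho$ the bounds agree up to constants, and for $\kappa\le\rho$ they differ by a power of $\log n$. No lower bound is claimed in case (a). Activations that are not admissible are not classified; an example is $t_+^{1/2}$ with $\gamma\ge1/2+1/p$.
\end{remark}

\begin{remark}[Origin of the methods]
Localizing an activation by finite differences is a standard device; see \cite{WQ} and the references there. The link between partial fractions and box splines is classical \cite{BHR,DP}. To pass from one smooth generator to Besov spaces, we use the wavelet perturbation method of Kyriazis and Petrushev \cite{KP} and distribute the blocks among the wavelets, as in \cite{DR,HR}. Theorem \ref{thm:rates}(iii) uses Warren's sign-counting method \cite{Wa}. The new ingredients are the cancellation arguments in Lemmas \ref{lem:elimination}, \ref{lem:fractions} and \ref{lem:spline}, and their use in Lemma \ref{lem:generator}.
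\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

This section contains the proofs of Theorems \ref{thm:main} and \ref{thm:rates}. Two lemmas on wavelet-type expansions are deferred to the appendices.

Let $\cV$ be the span of the functions $\sigma(at+b)$ with $a\ne0$. The set $S$ is a linear space, and it is \emph{affine invariant}, that is, invariant under all invertible affine changes of variable. It contains $g^{\otimes m}(x)=g(x_1)\cdots g(x_m)$ for each $g\in\cV$. We write $\nabla_vu=u-u(\cdot-v)$ and, for $u\in C^M$,
\[
\|u\|_{(M)}=\max_{|\beta|\le M}\ \sup_x\,(1+|x|)^M|\partial^\beta u(x)|.
\]
A \emph{step function} is a finite linear combination of indicators of bounded parallelepipeds.

We use the following standard facts \cite{Tr}.
\begin{enumerate}[(F1)]
\item $H_p^t$ is affine invariant and is preserved by multiplication by $C_c^\infty$ functions. The space $C_c^\infty$ is dense in it, and its dual is $H_{p'}^{-t}$. If $t=(1-\eta)t_0+\eta t_1$ with $0\le\eta\le1$, then $\|u\|_{H_p^t}\le C\|u\|_{H_p^{t_0}}^{1-\eta}\|u\|_{H_p^{t_1}}^{\eta}$.
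\item If $u$ and its derivatives of order $r$ lie in $H_p^t$, then $u\in H_p^{t+r}$. For $t\ge0$,
\begin{align*}
\|u\|_{H_p^{t+r}}&\asymp\|u\|_{L_p}+\textstyle\sum_{|\beta|=r}\|\partial^\beta u\|_{H_p^t},\\
\|u\|_{H_p^t}&\asymp\|u\|_{L_p}+\|(-\Delta)^{t/2}u\|_{L_p}.
\end{align*}
\item $B^t_{p,1}\hookrightarrow H_p^t\hookrightarrow B^t_{p,\max\{p,2\}}$. For $0<t<1$, the norm of $B^t_{p,q}$ is equivalent to $\|u\|_{L_p}$ plus the norm of $\delta^{-t}\sup_{|v|\le\delta}\|\nabla_vu\|_{L_p}$ in $L_q((0,1),d\delta/\delta)$. In particular, step functions lie in $H_p^t$ for $t<1/p$. Moreover, $\|\nabla_v^ru\|_{L_p}\le C|v|^t\|u\|_{H_p^t}$ for $0\le t<r$.
\item If $t\ge0$ and $g\in H_p^t(\bR)$, then $g^{\otimes m}\in H_p^t(\bR^m)$, by the Fubini property of these spaces.
\end{enumerate}

\subsection{Reduction to a single nonzero network}

The first lemma is a Tauberian statement of Wiener's type. It replaces the mollifier argument of \cite{CH}, since the networks that we construct may have integral zero.

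\begin{lemma}
\label{lem:wiener}
Every nonzero affine invariant subspace $X$ of $H_p^\gamma(\bR^m)$ is dense.
\end{lemma}

\begin{proof}
The closure $\overline X$ is affine invariant and is preserved by convolution with $L_1$ functions. Let $0\ne u\in X$. Since $u$ is not a polynomial, there is a real $\eta$ with $\hat\eta\in C_c^\infty(\bR^m\setminus\{0\})$ and $v=u*\eta\ne0$. All derivatives of $v$ lie in $L_p$. After a translation, $v(0)\ne0$.

Take $\omega\in C_c^\infty(\bR^{m\times m})$ with integral one, supported in the invertible matrices, and set
\[
U(x)=\int\omega(A)v(Ax)\,dA=(2\pi)^{-m}\bigl\langle\hat v(\xi),\hat\omega(-\xi x^T)\bigr\rangle .
\]
The first expression gives $U\in\overline X$ and $U(0)\ne0$. The second shows that $U$ is a Schwartz function, because $\hat\omega$ is one, $|\xi x^T|=|\xi||x|$, and the distribution $\hat v$ has compact support away from $0$.

Let $h\in H_{p'}^{-\gamma}$ annihilate $X$. Then $h*U(A\,\cdot)=0$ for all invertible $A$, and so $\hat h\,\hat U(A\,\cdot)=0$ for all invertible $A$. For each $\xi\ne0$ there is such an $A$ with $\hat U(A\xi)\ne0$. Hence $\hat h$ is supported at the origin. Thus $h$ is a polynomial in $H_{p'}^{-\gamma}$, which means $h=0$. The Hahn--Banach theorem gives the result.
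\end{proof}

\subsection{Cancellation in one variable}

By an \emph{atomic measure} we mean a finite real linear combination of Dirac masses on $\bR$.

\begin{lemma}
\label{lem:elimination}
Let $t\ge0$, and let $g_0\in L_{1,\mathrm{loc}}(\bR)$ satisfy
\[
D^rg_0=h_0+\sum_jD^j\mu_{0,j},\qquad 0\ne h_0\in H_p^{-t}(\bR),
\]
where the $\mu_{0,j}$ are atomic measures and $j$ runs over finitely many nonnegative integers with $j\ge t-1/p'$. Then some linear combination $g$ of the functions $g_0(a\cdot+b)$, $a>0$, has the property that $D^rg$ is a nonzero linear combination of the distributions $h_0(a\cdot+b)$.
\end{lemma}

\begin{proof}
Consider triples $(g,h,(\mu_j))$ with $D^rg=h+\sum_jD^j\mu_j$. They form a linear space on which translations act. The dilation by $a>0$ acts by
\[
(g,h,(\mu_j))\longmapsto\bigl(a^{-r}g(a\,\cdot),\ h(a\,\cdot),\ (a^{-j-1}\mu_j^a)\bigr),
\qquad \mu^a=\sum_y\mu\{y\}\delta_{y/a}.
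\]
In the span of all translates and dilates of the given triple, choose a triple with $h\ne0$ that has as few nonzero $\mu_j$ as possible. We show that all its $\mu_j$ vanish.

Suppose that $\mu=\mu_j\ne0$. Convolve the dilated triple with $a\mu$, and subtract the convolution of the chosen triple with $a^{-j}\mu^a$. The $j$-th measure of the result is $a^{-j}(\mu*\mu^a-\mu^a*\mu)=0$, and measures that were zero remain zero. By minimality,
\[
a\,\mu*h(a\,\cdot)=a^{-j}\mu^a*h\qquad\text{for all }a>0 .
\]
Let $x_0$ be an atom of $\mu$ and let $\phi\in C_c^\infty(\bR)$. Testing against $\phi(a(\cdot-x_0))$ gives
\begin{equation}
\label{eq:test}
\sum_y\mu\{y\}\bigl\langle h,\phi(\cdot+a(y-x_0))\bigr\rangle
=\sum_y\mu\{y\}\bigl\langle h,a^{-j}\phi(a(\cdot-x_0)+y)\bigr\rangle .
\end{equation}

Let $a\to\infty$. The test functions on the right have $H_{p'}^t$ norm at most $Ca^{t-1/p'-j}\le C$ and tend to zero as distributions. The test functions on the left with $y\ne x_0$ are also bounded in $H_{p'}^t$ and tend to zero as distributions. Since $C_c^\infty$ is dense in $H_p^{-t}$, all the corresponding terms of \eqref{eq:test} tend to zero. Therefore $\mu\{x_0\}\langle h,\phi\rangle=0$ for every $\phi$. This contradicts $h\ne0$.
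\end{proof}

\begin{lemma}
\label{lem:onevariable}
The space $\cV$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item If $\sigma$ is $(\gamma,p)$-admissible and not a spline, then $\cV\cap H_p^\gamma(\bR)\ne\{0\}$.
\item If $\sigma$ is piecewise smooth and not a spline, then for each $M\ge1$ there is a nonzero $u\in\cV\cap C^M$ with $\|u\|_{(M)}<\infty$.
\item If $\sigma$ is a nonpolynomial spline of jump degree $k$, then there is a compactly supported $g\in\cV$ such that $D^{k+1}g$ is a nonzero atomic measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Note first that $\nabla_1$ is injective on every $H_p^t(\bR)$, because this space has no nonzero periodic element.

(i) The condition in Definition \ref{def:activations}(i) persists when $r$ is increased. So assume $r\ge\max\{\gamma,1\}$ and put $t=r-\gamma$. A distribution with finite support is a finite sum $\sum_jD^j\mu_j$ with atomic $\mu_j$. The terms with $j<t-1/p'$ belong to $H_p^{-t}$, since $H_{p'}^t\hookrightarrow C^j$. Hence $D^r\sigma$ has the form required in Lemma \ref{lem:elimination}. Here $h_0\ne0$, because $\sigma$ is not a spline.

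We obtain $g\in\cV$ with $0\ne h=D^rg\in H_p^{\gamma-r}$. Let $B_r$ be the $r$-fold convolution of $1_{[0,1]}$, and put
\begin{equation}
\label{eq:u}
u=\nabla_1^rg=B_r*h\in\cV .
\end{equation}
Both $u$ and $D^ru=\nabla_1^rh\ne0$ lie in $H_p^{\gamma-r}$. By (F2), $0\ne u\in H_p^\gamma$.

(ii) Take $r\ge r_0+M+1$. Apply Lemma \ref{lem:elimination} with $t=0$ and with $h_0$ the pointwise $r$-th derivative of $\sigma$. The resulting $h=D^rg$ satisfies $|h(x)|\le C(1+|x|)^{-M}$. For $l\le M$, the function $D^lB_r$ is bounded and compactly supported. Thus \eqref{eq:u} has the required properties.

(iii) Let $R$ exceed the degrees of all pieces of $\sigma$. Then $g_0=\nabla_1^R\sigma$ has compact support, and $D^{k+1}g_0=\sum_{j=0}^kD^j\nu_j$ with atomic $\nu_j$. The measure $\nu_0$ is $\nabla_1^R$ applied to the measure of jumps of $\sigma^{(k)}$, so $\nu_0\ne0$. Apply Lemma \ref{lem:elimination} with $r=k+1$, $t=1$ and $h_0=\nu_0$.
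\end{proof}

\subsection{Cancellation in several variables}

For a spline, the function $g^{\otimes m}$ given by Lemma \ref{lem:onevariable}(iii) lies in $H_p^\gamma$ only for $\gamma<k+1/p$. Its Fourier transform is an exponential sum divided by $(\xi_1\cdots\xi_m)^{k+1}$, so it decays slowly along the axes. The next identity trades such repeated factors for distinct ones.

\begin{lemma}
\label{lem:fractions}
Let $q\ge1$ and $N\ge0$ be integers. There are $K\ge mq+N$, real linear forms $\lambda_1,\dots,\lambda_K$ on $\bR^m$ of which any $m$ are independent, real numbers $c_J$, and a nonzero real homogeneous polynomial $Q$ of degree $K-mq-N$, such that
\begin{equation}
\label{eq:fractions}
\sum_{J\subset\{1,\dots,K\},\ \#J=m}\frac{c_J}{\prod_{j\in J}\lambda_j(\xi)^q}
=\frac{\xi_1^NQ(\xi)}{\lambda_1(\xi)\cdots\lambda_K(\xi)} .
\end{equation}
\end{lemma}

\begin{proof}
For $m=1$, take $K=q+N$, $\lambda_j(\xi)=\xi$ and $Q=1$. Let $m\ge2$, put $\ell=q^{m-1}$, and let $K$ be large. Write $\lambda_J=\prod_{j\in J}\lambda_j$ and $\Lambda=\lambda_1\cdots\lambda_K$. In this proof $I$ denotes a subset of $\{\ell+1,\dots,K\}$ with $m-1$ elements, and $b$ denotes an element of $\{1,\dots,\ell\}$.

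\emph{Step 1: choice of the forms.} Fix $\lambda_{\ell+1},\dots,\lambda_K$ so that any $m$ of them are independent. For each $I$, choose a basis $\xi_I,(e_{I,i})_{i\in I}$ of $\bR^m$ such that
\[
\lambda_i=y_i\quad(i\in I)\qquad\text{at the point }\ \xi_I+\sum_{i\in I}y_ie_{I,i}.
\]
On this affine hyperplane, a form $\lambda_b$ with $\lambda_b(\xi_I)\ne0$ equals $\lambda_b(\xi_I)(1+z_{I,b}\cdot y)$. As $\lambda_b$ varies, $z_{I,b}$ takes every value in $\bR^{m-1}$. Distinct monomials are linearly independent. Hence the determinant of the $\ell\times\ell$ matrix
\begin{equation}
\label{eq:matrix}
\bigl(z_{I,b}^{\,\beta}\bigr),\qquad 1\le b\le\ell,\quad \beta\in\{0,\dots,q-1\}^{m-1},
\end{equation}
is a nonzero rational function of the coefficients of $\lambda_1,\dots,\lambda_\ell$. For a generic choice of these forms, all the matrices \eqref{eq:matrix} are invertible and any $m$ of the $K$ forms are independent. In particular, $\lambda_j(\xi_I)\ne0$ for $j\notin I$.

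\emph{Step 2: the functions $(\lambda_I\lambda_b)^{-q}$ are linearly independent.} Suppose that $\sum_I\lambda_I^{-q}R_I=0$, where $R_I=\sum_bc_{I,b}\lambda_b^{-q}$. Fix $I$ and restrict to the hyperplane of Step 1. Then
\[
R_I=-\sum_{I'\ne I}\Bigl(\prod_{i\in I\setminus I'}y_i^q\Bigr)\frac{R_{I'}}{\lambda_{I'\setminus I}^q}.
\]
Each term on the right is some $y_i^q$ times a function analytic at $y=0$. So the Taylor coefficient of $R_I$ at $y^\beta$ vanishes for all $\beta\in\{0,\dots,q-1\}^{m-1}$. This coefficient is
\[
\binom{-q}{|\beta|}\frac{|\beta|!}{\beta!}\sum_bc_{I,b}\,\lambda_b(\xi_I)^{-q}z_{I,b}^{\,\beta},
\]
and the factor before the sum is nonzero. Since \eqref{eq:matrix} is invertible, all $c_{I,b}$ vanish.

\emph{Step 3: counting dimensions.} Let $X$ be the space of quotients $P/\Lambda^q$ with $P$ homogeneous of degree $q(K-m)$. Let $Y$ be the span of the functions $\lambda_J^{-q}$ with $\#J=m$. Let $Z$ be the space of quotients $\xi_1^NQ/\Lambda$ with $Q$ homogeneous of degree $K-mq-N$. Both $Y$ and $Z$ are subspaces of $X$. We have
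\[
\dim X=\binom{q(K-m)+m-1}{m-1},\qquad \dim Z=\binom{K-mq-N+m-1}{m-1},
\]
and Step 2 gives $\dim Y\ge\ell\binom{K-\ell}{m-1}$.

As polynomials in $K$, this lower bound and $\dim X$ have the same leading term $q^{m-1}K^{m-1}/(m-1)!$. Thus $Y$ has codimension $O(K^{m-2})$ in $X$. On the other hand, $\dim Z\sim K^{m-1}/(m-1)!$. For large $K$ it follows that $Y\cap Z\ne\{0\}$, which is \eqref{eq:fractions}.
\end{proof}

\begin{lemma}
\label{lem:spline}
Let $\sigma$ be a nonpolynomial spline of jump degree $k$, and let $N\ge0$ be an integer. There is a nonzero compactly supported function $\Phi$ such that all its derivatives of order $mk+N$ are step functions, and
\[
0\ne\Psi:=\partial_1^N\Phi\in S .
\]
\end{lemma}

\begin{proof}
Put $q=k+1$ and take $g$ from Lemma \ref{lem:onevariable}(iii). Let $\mu=D^qg$ and $\chi=D^kg$. Then $\chi$ is a nonzero step function on $\bR$, and
\[
\hat\mu(t)=it\,\hat\chi(t)=(it)^q\hat g(t).
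\]
Apply Lemma \ref{lem:fractions} and write $\lambda_j(\xi)=v_j\cdot\xi$. Let $A_J$ be the matrix with columns $v_j$, $j\in J$. The function $|\det A_J|^{-1}g^{\otimes m}(A_J^{-1}x)$ belongs to $S$, and its Fourier transform is $\prod_{j\in J}\hat g(\lambda_j)$. Multiplying a Fourier transform by $\hat\mu(\lambda_j)$ amounts to taking a finite linear combination of translates. Hence there is $\Psi\in S$ with
\[
\hat\Psi=\sum_Jc_J\prod_{j\in J}\hat g(\lambda_j)\prod_{j\notin J}\hat\mu(\lambda_j)
=\prod_{j=1}^K\hat\mu(\lambda_j)\sum_J\frac{c_J}{\prod_{j\in J}(i\lambda_j)^q}.
\]

Let $\Gamma$ be the image of the measure $\prod_j\chi(t_j)\,dt$ on $\bR^K$ under the map $t\mapsto\sum_jt_jv_j$. This is a box spline with weight $\chi$. It has compact support, and $\hat\Gamma=\prod_j\hat\chi(\lambda_j)$. Evaluating \eqref{eq:fractions} at $i\xi$ gives
\[
\hat\Psi(\xi)=(i\xi_1)^NQ(i\xi)\hat\Gamma(\xi).
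\]
So $\Psi=\partial_1^N\Phi$ with $\Phi=Q(\partial)\Gamma$. Also $\Psi\ne0$, because $\hat\Psi$ is a product of nonzero entire functions.

Since $\deg Q+mk+N=K-m$, it remains to show that the derivatives of $\Gamma$ of order $K-m$ are step functions. For $l\le K-m$, the products of $l$ distinct forms $\lambda_j$ span the homogeneous polynomials of degree $l$. This follows by induction on $l$, because the forms missing from a product of $l-1$ of them span all linear forms. It is therefore enough to consider $\prod_{j\notin J}(v_j\cdot\partial)\,\Gamma$ with $\#J=m$. Its Fourier transform is
\[
\prod_{j\notin J}\hat\mu(\lambda_j)\prod_{j\in J}\hat\chi(\lambda_j).
\]
Thus it is a finite linear combination of translates of the step function $\chi^{\otimes m}(A_J^{-1}x)$.
\end{proof}

The next lemma is the source of the matching obstructions.

\begin{lemma}
\label{lem:structure}
Let $\sigma$ be a nonpolynomial spline of jump degree $k$, and let $F\in S_n\cap L_p(\bR^m)$. Then $F$ has compact support. Moreover, there are at most $C(\sigma,m)\,n$ hyperplanes such that $F$ is a polynomial of degree at most $mk$ on each component of their complement.
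\end{lemma}

\begin{proof}
Take the hyperplanes on which some $w_{ij}\cdot x+b_{ij}$ equals a breakpoint of $\sigma$. On each component of the complement, $F$ is a polynomial. An unbounded component is open and convex, so it contains a half-infinite tube. A polynomial that lies in $L_p$ on such a tube is zero. Hence $F$ has compact support.

Write $\sigma=P+\sigma_0$, where $P$ is the leftmost piece of $\sigma$. The pieces of $\sigma_0$ have degree at most $k$. Expand all products in \eqref{eq:mmlp}. The terms without a factor $P$ sum to a piecewise polynomial $F_0$ of degree at most $mk$. Any other term has a factor $P(w_{ij}\cdot x+b_{ij})$. It is annihilated by $\nabla_v^R$, where $R>\deg P$ and $v\ne0$ is orthogonal to the other $m-1$ weights of the block. So a finite product $T$ of such difference operators satisfies $TF=TF_0$.

Let $G$ be a classical derivative of $F$ of order $mk+1$, taken away from the hyperplanes. Then $TG=0$ almost everywhere. The function $G$ is bounded with compact support, and the symbol of $T$ is nonzero almost everywhere. Taking Fourier transforms gives $G=0$.
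\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:wiener}, the space $S\cap H_p^\gamma$ is either $\{0\}$ or dense. In case (a) it is nonzero by Lemma \ref{lem:onevariable}(i) and (F4). In case (b), take $\Psi$ from Lemma \ref{lem:spline} with $N=0$. It has compact support, and its derivatives of order $mk$ are step functions. By (F2) and (F3), $\Psi\in H_p^\gamma$ for all $\gamma<mk+1/p$.

We turn to the remaining cases. If $\sigma$ is a polynomial, then $S$ consists of polynomials and $S\cap L_p=\{0\}$. Let $\sigma$ be a nonpolynomial spline, let $\gamma\ge mk+1/p$, and suppose that $0\ne F\in S\cap H_p^\gamma$.

By Lemma \ref{lem:structure}, $F$ is not a single polynomial, so two components with a common facet carry different polynomials. After an affine change of variable, near an interior point of this facet,
\begin{equation}
\label{eq:jump}
F(x)=P_0(x)+1_{\{x_1>0\}}\,x_1^jU(x),\qquad 0\le j\le mk .
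\end{equation}
Here $P_0$ and $U$ are polynomials, and $U$ does not vanish identically on $\{x_1=0\}$. Moving the point along the facet, we may assume that it is the origin and that $U(0)\ne0$.

Subtract $P_0$, divide by $U$, and differentiate $j$ times in $x_1$. By (F1), this gives $\zeta1_{\{x_1>0\}}\in H_p^{\gamma-j}\subset H_p^{1/p}$ for some cutoff $\zeta$ equal to one near the origin. But
\[
\|\nabla_{\delta e_1}(\zeta1_{\{x_1>0\}})\|_{L_p}\ge c\,\delta^{1/p}
\]
for small $\delta>0$. So this function is not in $B^{1/p}_{p,\max\{p,2\}}$, contrary to (F3).
\end{proof}

\subsection{Upper bounds}

Assume the hypotheses of Theorem \ref{thm:rates}. We define a space $\cG$ of functions that can be obtained with few blocks. In case (a), let $\cG=S$. In case (b), fix $p_1\in(p,\infty)$ with $\gamma<mk+1/p_1$. Let $\cG$ consist of the compactly supported $\Theta\in H_{p_1}^\gamma$ for which there are $\Theta^{[n]}\in S_n$, all supported in one ball, with
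\begin{equation}
\label{eq:G}
\|\Theta-\Theta^{[n]}\|_{H_{p_1}^\gamma}\le C_\Theta(1+n)^{-\rho},\qquad n=0,1,2,\dots.
\end{equation}
In both cases $\cG$ is an affine invariant linear space.

\begin{lemma}
\label{lem:generator}
For every $M\ge1$ there is a nonzero $\Theta\in\cG\cap C^M$ with $\|\Theta\|_{(M)}<\infty$.
\end{lemma}

\begin{proof}
In case (a), take $\Theta=u^{\otimes m}$ with $u$ from Lemma \ref{lem:onevariable}(ii).

In case (b), put $d=mk$ and apply Lemma \ref{lem:spline} with $N=M+1$. Then $\Phi\in C^M$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ and define
\[
\Theta(x)=\int\phi(t)\Psi(x-te_1)\,dt=\int\phi^{(N)}(t)\Phi(x-te_1)\,dt .
\]
The second expression shows that $\Theta\in C_c^M$. It is nonzero because $\hat\Theta=\hat\phi(\xi_1)\hat\Psi$. The first expression is an integral over a single parameter, which we discretize. Put
\[
R_n(x)=\Theta(x)-\frac1n\sum_{l=1}^n\phi(l/n)\Psi(x-le_1/n).
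\]
The sum belongs to $S_{Cn}$ and is supported in a ball independent of $n$. So it suffices to prove $\|R_n\|_{H_{p_1}^\gamma}\le Cn^{-\rho}$.

A line meets a parallelepiped in an interval, so a step function has uniformly bounded variation on lines. Hence, for almost every $x$, the $d$-th derivative of $t\mapsto\phi(t)\Psi(x-te_1)$ has total variation at most $C$. The same is true of $t\mapsto\phi(t)\partial^\beta\Psi(x-te_1)$ itself when $|\beta|=d$. By the Euler--Maclaurin formula, the rectangle rule has error $O(n^{-j-1})$ on a compactly supported function whose $j$-th derivative has bounded variation. Therefore
\begin{equation}
\label{eq:quadrature}
\|R_n\|_{L_\infty}\le Cn^{-d-1},\qquad \|\partial^\beta R_n\|_{L_\infty}\le Cn^{-1}\quad(|\beta|=d).
\end{equation}

For $|\beta|=d$, the function $\partial^\beta R_n$ is the convolution of a fixed step function with a measure of bounded total variation. Thus $\|\nabla_v\partial^\beta R_n\|_{L_1}\le C|v|$. Together with \eqref{eq:quadrature}, this gives
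\[
\|\nabla_v\partial^\beta R_n\|_{L_{p_1}}\le Cn^{-1}\min\{1,(n|v|)^{1/p_1}\}.
\]
Choose $t$ with $\max\{0,\gamma-d\}<t<1/p_1$. By (F3) and (F2), $\|R_n\|_{H_{p_1}^{d+t}}\le Cn^{t-1}$. Interpolating with $\|R_n\|_{L_{p_1}}\le Cn^{-d-1}$ by (F1) yields $\|R_n\|_{H_{p_1}^\gamma}\le Cn^{\gamma-d-1}=Cn^{-\rho}$.
\end{proof}

For a dyadic cube $I=2^{-j}(z+[0,1)^m)$, with $j\in\bZ$ and $z\in\bZ^m$, set
\begin{equation}
\label{eq:normalization}
u_I(x)=2^{jm/p}\min\{1,2^{-j\gamma}\}\,u(2^jx-z).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rates}(i)]
By Lemmas \ref{lem:generator} and \ref{lem:expansion}, $f$ is a sum of $2^m-1$ series of the form $\sum_Ic_I\theta_I$. In each of them, $\theta\in\cG$ does not depend on $f$, $\|\theta\|_{(L)}<\infty$ for some $L>\gamma+m$, and $\|c\|_{\ell_\tau}\le C\|f\|_{B^s_{\tau,\tau}}$. It suffices to treat one such series with $\|c\|_{\ell_\tau}\le1$.

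Arrange the nonzero coefficients in order of decreasing modulus. For $l\ge0$, let $\cD_l$ be the set of cubes whose rank lies in $[2^l,2^{l+1})$. Then $\#\cD_l\le2^l$, and $|c_I|\le2^{-l/\tau}$ on $\cD_l$. By Lemma \ref{lem:block}, the sum over $\cD_l$ has $H_p^\gamma$ norm at most $C2^{l/p-l/\tau}=C2^{-l\kappa}$. Let $J\ge1$ be an integer.

In case (a), keep the terms with $l<J$. This uses at most $C2^J$ blocks and leaves an error of at most $C2^{-J\kappa}$.

In case (b), replace $\theta$ by $\theta^{[n_l]}$ in the terms indexed by $\cD_l$. This uses at most $\sum_l2^ln_l$ blocks. By \eqref{eq:G} and Lemma \ref{lem:block}, the error is at most
\[
C\sum_{l\ge0}2^{-l\kappa}(1+n_l)^{-\rho}.
\]
We choose $n_l$ as follows and sum the resulting geometric series.
\begin{itemize}
\item If $\kappa<\rho$, take $n_l=\lfloor2^{\eta(J-l)}\rfloor$ with $\kappa/\rho<\eta<1$. There are at most $C2^J$ blocks, and the error is at most $C2^{-J\kappa}$.
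\item If $\kappa>\rho$, take $n_l=\lfloor2^{J-\eta l}\rfloor$ with $1<\eta<\kappa/\rho$. There are at most $C2^J$ blocks, and the error is at most $C2^{-J\rho}$.
\item If $\kappa=\rho$, take $n_l=\lfloor2^{J-l}\rfloor$. There are at most $(J+1)2^J$ blocks, and the error is at most $CJ2^{-J\rho}$.
\end{itemize}
Finally, take $J$ as large as the budget $n$ allows. For bounded $n$, the estimate follows from Lemma \ref{lem:embedding} with $F=0$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:rates}(ii)]
Put $d=mk$. A nonzero $L_p$ function cannot be a polynomial on every line parallel to $e_1$. So, after a change of sign, $\partial_1^{d+1}f\ge c>0$ on some cube. Divide this cube into $T^m$ equal subcubes.

Let $F\in S_n\cap H_p^\gamma$. A hyperplane meets at most $CT^{m-1}$ subcubes. Take $T=C_1n$ with a large integer $C_1$. By Lemma \ref{lem:structure}, $F$ is a polynomial of degree at most $d$ on at least half of the subcubes. Fix a nonzero $\phi\in C_c^\infty((0,1)^m)$ with $\phi\ge0$, and let $\varphi$ be the sum of its rescaled copies on these subcubes.

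We have $\int\varphi\ge c$ and $\int F\,\partial_1^{d+1}\varphi=0$. Also $\|\varphi\|_{H_{p'}^t}\le CT^t$ for $t\ge0$. This is clear for integer $t$, and it follows in general from (F1). Hence
\[
c\le\Bigl|\int(f-F)\,\partial_1^{d+1}\varphi\Bigr|
\le C\|f-F\|_{H_p^\gamma}\|\varphi\|_{H_{p'}^{d+1-\gamma}}
\le Cn^\rho\|f-F\|_{H_p^\gamma}.
\]
For Schwartz functions, the matching upper bound is part (i) with $\kappa>\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(iii)]
Fix an integer $r>\gamma$. Choose a ball $U$ and a vector $v$ so that the balls $U-lv$, $0\le l\le r$, have disjoint closures in $(0,1)^m$. Choose $\phi\in C_c^\infty((0,1)^m)$ equal to one on $U$ and to zero on the other balls. Then $\nabla_v^r\phi=1$ on $U$.

Divide $[0,1]^m$ into $P=T^m$ equal cubes with lower corners $x^1,\dots,x^P$. For $\ep\in\{-1,1\}^P$ put
\[
f_\ep(x)=T^{-s}\sum_{l=1}^P\ep_l\,\phi\bigl(T(x-x^l)\bigr).
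\]
For an integer $R>s$ we have $\|\nabla_h^Rf_\ep\|_{L_\tau}\le CT^{-s}\min\{1,(T|h|)^R\}$. Since $s>m(1/\tau-1)_+$, the characterization of Besov spaces by differences gives $\|f_\ep\|_{B^s_{\tau,\tau}}\le C$.

Take $\sigma$ right continuous, and consider the sign vectors
\begin{equation}
\label{eq:signs}
\Bigl(\operatorname{sgn}\nabla_{v/T}^rF(x^l+y/T)\Bigr)_{l=1}^P,\qquad F\in S_n,\quad y\in U .
\end{equation}
They depend on $\nu=n(m^2+m+1)+m$ real parameters. We use Warren's bound \cite{Wa} in the form given in \cite{GJ}: if $Z\ge\nu$, then $Z$ polynomials of degree at most $d_0$ in $\nu$ variables take at most $(8ed_0Z/\nu)^\nu$ sign vectors in $\{-1,0,1\}^Z$.

The pieces of $\sigma$ used in \eqref{eq:signs} are determined by the signs of at most $CnP$ quadratic polynomials in the parameters. Once these signs are fixed, the entries of \eqref{eq:signs} are the signs of $P$ polynomials of bounded degree. So for $P\ge\nu$ there are at most $(CP)^{2\nu}$ vectors \eqref{eq:signs}.

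By Hoeffding's inequality, at most $2^Pe^{-P/8}$ choices of $\ep$ differ from a given sign vector in fewer than $P/4$ places. We can choose $T$ with $P\asymp n\log n$, $P\ge\nu$ and $(CP)^{2\nu}<e^{P/8}$. Then some $\ep$ differs from every vector \eqref{eq:signs} in at least $P/4$ places. At each such place,
\[
\bigl|\nabla_{v/T}^r(f_\ep-F)(x^l+y/T)\bigr|\ge T^{-s}.
\]
Sum the $p$-th powers over $l$ and integrate over $y\in U$. With (F3), this gives
\[
cT^{-s}\le\|\nabla_{v/T}^r(f_\ep-F)\|_{L_p}\le CT^{-\gamma}\|f_\ep-F\|_{H_p^\gamma}
\]
for all $F\in S_n\cap H_p^\gamma$. Thus $E_n(f_\ep)\ge cP^{-\kappa}$.
\end{proof}

\begin{remark}[Non-diagonal weights are essential]
\label{rem:diagonal}
Let $\sigma$ be a nonpolynomial spline, and let $F\in S\cap L_p$ have only diagonal weight matrices. On almost every line parallel to an axis, $F$ restricts to an element of $\cV\cap L_p(\bR)$. By Lemma \ref{lem:structure} with $m=1$, the pieces of $F$ have degree at most $k$ in each variable. All facets are orthogonal to coordinate axes, so $j\le k$ in \eqref{eq:jump}. Hence no nonzero diagonal network lies in $H_p^\gamma$ when $\gamma\ge k+1/p$.

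For $\gamma<k+1/p$, the proof of Theorem \ref{thm:rates}(ii) applies with $d=k$. It gives the lower bound $c_fn^{-(k+1-\gamma)}$ for diagonal networks. Thus general invertible weights replace $k$ by $mk$ in both the threshold and the saturation order.
\end{remark}

\section{Explicit Examples}
\label{sec:examples}

The two cancellation mechanisms can be seen in formulas that are easy to check by hand.

\subsection{ReLU in the plane}
For $m=q=2$ and $N=0$, an instance of \eqref{eq:fractions} is
\[
\Bigl(\frac1{\xi_1^2}-\frac1{\xi_2^2}\Bigr)\Bigl(\frac1{(\xi_1+\xi_2)^2}-\frac1{(\xi_1-\xi_2)^2}\Bigr)
=\frac4{\xi_1\xi_2(\xi_1+\xi_2)(\xi_1-\xi_2)} .
\]
The left side is the Laplace transform of the four-block ReLU network
\[
F(x,y)=(x-y)_+\,y_+-(x+y)_+(-y)_+-x_+(y-x)_++x_+(x+y)_+ .
\]
None of the four blocks is $C^1$. Their sum is
\[
F(x,y)=\begin{cases}
(x+y)^2,&-x\le y\le0,\\
(x+y)^2-2y^2,&0\le y\le x,\\
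2x^2,&0\le x\le y,\\
0,&\text{otherwise}.
\end{cases}
\]
Adjacent pieces differ by a multiple of $(x+y)^2$, $y^2$, $(x-y)^2$ or $x^2$, and in each case this square vanishes on the common edge. So $F$ is $C^1$.

The function $\frac14\nabla_{(1,0)}\nabla_{(0,1)}\nabla_{(1,1)}\nabla_{(1,-1)}F$ is the Zwart--Powell box spline \cite{BHR}. It is therefore a compactly supported ReLU network in $S_{64}\cap H_2^2(\bR^2)$. Thus ReLU is universal in the case $(\gamma,m,p)=(2,2,2)$ studied numerically in \cite{CH}.

By Theorem \ref{thm:rates}, the best error for a nonzero Schwartz target has exact order $n^{-1}$ in $H_2^2(\bR^2)$ and $n^{-3}$ in $L_2(\bR^2)$. By Remark \ref{rem:diagonal}, diagonal ReLU networks do not converge at all in the first norm, and converge no faster than $n^{-2}$ in the second.

\subsection{The exponential linear unit}
Let $\sigma(t)=t$ for $t>0$ and $\sigma(t)=e^t-1$ for $t\le0$. Let $Ag(t)=g(2t)$. The operator $A$ multiplies the jump of the $j$-th derivative at the origin by $2^j$. Hence
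\[
g=(A-2^2)(A-2^3)\cdots(A-2^M)\sigma
\]
belongs to $\cV\cap C^M$. It is not a spline, because for $t<0$ it contains the term $e^{2^{M-1}t}$. So the singularity can be cancelled to any order while a nontrivial function remains. This is why there is no threshold in this case.

\appendix

\section{Sums over dyadic cubes}
\label{appendix:block}

The next lemma is a version, for functions of limited regularity, of a familiar estimate for wavelet sums; see \cite{Te}. We use the normalization \eqref{eq:normalization}.

\begin{lemma}
\label{lem:block}
Let $\gamma\ge0$, $1<p<p_1<\infty$ and $R\ge1$. Let $\cD$ be a finite set of dyadic cubes, and let $|c_I|\le1$. If $u\in H_{p_1}^\gamma$ is supported in $\{|x|\le R\}$, then
\[
\Bigl\|\sum_{I\in\cD}c_Iu_I\Bigr\|_{H_p^\gamma}\le C\|u\|_{H_{p_1}^\gamma}(\#\cD)^{1/p},
\]
where $C=C(m,\gamma,p,p_1,R)$. Without the support condition, the same bound holds with $\|u\|_{(L)}$ in place of $\|u\|_{H_{p_1}^\gamma}$, for any integer $L>\gamma+m$.
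\end{lemma}

\begin{proof}
Let $\|u\|_{H_{p_1}^\gamma}=1$ and $G=|u|+|(-\Delta)^{\gamma/2}u|$. Then $\|G\|_{L_{p_1}}\le C$. If $\gamma=0$, then $G(x)=0$ for $|x|\ge2R$. If $\gamma>0$, then $G(x)\le C|x|^{-m-\gamma}$ there, because the kernel of $(-\Delta)^{\gamma/2}$ is a multiple of $|x|^{-m-\gamma}$ away from the origin. By \eqref{eq:normalization},
\[
|u_I(x)|+|(-\Delta)^{\gamma/2}u_I(x)|\le|I|^{-1/p}G(2^jx-z).
\]

Let $\|v\|_{L_{p'}}=1$, and put $v^*=(\cM|v|^{p_1'})^{1/p_1'}$, where $\cM$ is the Hardy--Littlewood maximal operator. Since $p_1'<p'$, we have $\|v^*\|_{L_{p'}}\le C$. Apply H\"older's inequality where $|2^jx-z|\le2R$, and sum over dyadic annuli elsewhere. This gives
\[
\int G(2^jx-z)|v(x)|\,dx\le C|I|\inf_Iv^*\le C\int_Iv^*.
\]
By (F2) and duality, the norm to be estimated is at most $C\|\sum_{I\in\cD}|I|^{-1/p}1_I\|_{L_p}$. At each point this sum is comparable to its largest term. So its $p$-th power is at most $C\sum_{I\in\cD}|I|^{-1}1_I$, which has integral $C\,\#\cD$.

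For the last assertion, use a smooth partition of unity to write $u=\sum_{y\in\bZ^m}u^y(\cdot-y)$. Here the $u^y$ are supported in a fixed ball, and $\|u^y\|_{H_{p_1}^\gamma}\le C(1+|y|)^{-L}\|u\|_{(L)}$. We have $(u^y(\cdot-y))_I=(u^y)_{I+2^{-j}y}$, and the map $I\mapsto I+2^{-j}y$ is injective. Apply the first assertion to each $u^y$ and sum over $y$.
\end{proof}

Grouping the coefficients by size, as in the proof of Theorem \ref{thm:rates}(i), shows that $\sum_Ic_Iu_I$ converges unconditionally in $H_p^\gamma$ whenever $c\in\ell_\tau$ with $\tau<p$.

\section{Expansions generated by an affine invariant space}
\label{appendix:expansion}

We give the form of the Kyriazis--Petrushev argument \cite{KP} that is needed above. The generator is allowed to have integral zero.

\begin{lemma}
\label{lem:expansion}
Let $\gamma,p,s,\tau$ be as in Theorem \ref{thm:rates}. Let $\cG$ be an affine invariant linear space that contains, for each $M$, a nonzero $\Theta\in C^M$ with $\|\Theta\|_{(M)}<\infty$. Then there are an integer $L>\gamma+m$ and functions $\theta^e\in\cG$, $1\le e<2^m$, with $\|\theta^e\|_{(L)}<\infty$, such that every $f\in B^s_{\tau,\tau}$ has an expansion
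\[
f=\sum_e\sum_Ic_{I,e}\theta^e_I\quad\text{in }H_p^\gamma,\qquad \|c\|_{\ell_\tau}\le C\|f\|_{B^s_{\tau,\tau}} .
\]
\end{lemma}

\begin{proof}
Let $\psi^e$ be the real tensor product Meyer wavelets, so that $\hat\psi^e\in C_c^\infty(\bR^m\setminus\{0\})$. For a sequence indexed by the dyadic cubes, put
\[
\|a\|_t=\Bigl(\sum_I\bigl(2^{j(t-m/\tau)}|a_I|\bigr)^\tau\Bigr)^{1/\tau}.
\]
For $t>m(1/\tau-1)_+$ we use three known facts about the homogeneous space $\dot B^t_{\tau,\tau}=\dot F^t_{\tau,\tau}$.
\begin{itemize}
\item $B^t_{\tau,\tau}\hookrightarrow\dot B^t_{\tau,\tau}$ \cite[Section 2.3.3]{Tr2}.
\item If $f=\sum_{e,I}a_{I,e}\psi^e(2^j\cdot-z)$ is the wavelet expansion of $f$, then $\|f\|_{\dot B^t_{\tau,\tau}}\asymp\sum_e\|a_{\cdot,e}\|_t$ \cite[Chapter 7]{FJW}.
\item For large $L$, $\|\sum_Ia_Iu(2^j\cdot-z)\|_{\dot B^t_{\tau,\tau}}\le C\|u\|_{(L)}\|a\|_t$ \cite[Theorem 3.5]{FJ}. No vanishing moments are required in this range of $t$.
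\end{itemize}
Both $t=s$ and $t=s-\gamma$ lie in this range, since $s-\gamma=m/\tau-m/p>0$ and $p>1$. Fix $L>\gamma+m$ large enough for both. If $\sum_Ic_Iu_I=\sum_Ia_Iu(2^j\cdot-z)$ term by term, then \eqref{eq:normalization} gives $\|c\|_{\ell_\tau}\asymp\|a\|_s+\|a\|_{s-\gamma}$.

For $f\in L_p$, let $Wf$ be its sequence of coefficients with respect to the functions $\psi^e_I$. The map $W$ is injective on $L_p$. For $u=(u^e)$, let $T_uc=\sum_{e,I}c_{I,e}u^e_I$. Then $WT_\psi$ is the identity, and the three facts give
\begin{equation}
\label{eq:perturbation}
\|Wf\|_{\ell_\tau}\le C\|f\|_{B^s_{\tau,\tau}},\qquad
\|WT_uc\|_{\ell_\tau}\le C\max_e\|u^e\|_{(L)}\|c\|_{\ell_\tau}.
\end{equation}

We next show that each $\psi^e$ is a limit of elements of $\cG$ in the norm $\|\cdot\|_{(L)}$. Take $\Theta$ with $M=L+2m+2$, so that $\hat\Theta\in C^{L+m+1}$. By compactness, there are finitely many invertible linear images $\Theta_i$ of $\Theta$ with $\sum_i|\hat\Theta_i|^2>0$ on the support of $\hat\psi^e$. Define $g_i$ by
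\[
\hat g_i=\frac{\hat\psi^e\,\overline{\hat\Theta_i}}{\sum_l|\hat\Theta_l|^2}\in C_c^{L+m+1}.
\]
Then $g_i$ is real, $|g_i(y)|\le C(1+|y|)^{-L-m-1}$, and
\[
\psi^e=\sum_i\int g_i(y)\Theta_i(\cdot-y)\,dy .
\]
The map $y\mapsto\Theta_i(\cdot-y)$ is continuous in the norm $\|\cdot\|_{(L)}$, and its norm is at most $C(1+|y|)^L$. So the integrals converge in this norm, and $\psi^e$ lies in the closed span of the translates of the $\Theta_i$.

Choose $\theta^e\in\cG$ so close to $\psi^e$ that, by \eqref{eq:perturbation}, $WT_{\theta-\psi}$ has norm at most $1/2$ on $\ell_\tau$. Then $WT_\theta=\mathrm{Id}+WT_{\theta-\psi}$ is invertible on $\ell_\tau$ by the Neumann series. Put $c=(WT_\theta)^{-1}Wf$. The functions $f$ and $T_\theta c$ lie in $H_p^\gamma\subset L_p$ and have the same wavelet coefficients, so they are equal.
\end{proof}

\end{document}
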